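\documentclass[11pt]{report}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage{titlesec}
\titleformat{\chapter}[hang]{\bfseries\huge}{\thechapter}{2pc}{}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}
\newcommand{\UE}{\mathcal{UE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\title{Gains and Losses of Truthful Cake Cutting Mechanisms\\ with Piecewise Uniform Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare truthful cake cutting mechanisms with the mechanism of Chen, Lai, Parkes and Procaccia, for $n$ agents with piecewise uniform preferences and free disposal. We show that a rival which gains $\delta$ in utilitarian efficiency in one situation loses at least $\delta/(2^n-1)$ in another, even if it is only truthful in expectation. A rival which never loses gives every agent the same expected utility as their mechanism does. An exponential factor is necessary, even for deterministic rivals. Finally, although their mechanism is known to have the best worst case ratio for two agents, for every $n\geq3$ we construct a randomised mechanism, truthful in expectation, with a strictly better one.
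\end{abstract}

\tableofcontents

\chapter{Introduction}

\section{To Choose a Knife}

Suppose each guest at a party likes some parts of the cake and is indifferent to the rest. A host who wants the greatest total satisfaction should serve the fussiest guests first, since they are the cheapest to satisfy. The guests will soon notice this, and all of them will turn out to be very fussy.

The host must therefore settle for a mechanism under which lying does not pay. One candidate is that of Chen, Lai, Parkes and Procaccia \cite{CLPP}, which we call Balanced Division. The main theorem of Ianovski \cite{Ian} states that a mechanism which faces strategic agents, and is more efficient than Balanced Division at one party, is less efficient at another.

This does not yet tell the host what to do. A large gain may well be worth a small loss, and tossing coins or knowing something about the guests may help. We ask how gains and losses can be traded.

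\section{Outline of this Work}

Section \ref{def} fixes the model and Section \ref{lit} discusses earlier results. Section \ref{eff} studies the allocations of Balanced Division. In Section \ref{str} we bound what a rival can achieve and construct two rivals. Section \ref{con} lists what remains open, and Appendix \ref{table} collects the mechanisms.

\subsection{Our Contribution}

Throughout, preferences are piecewise uniform and cake may be discarded. For a randomised mechanism, truthfulness and efficiency are understood in expectation.

Our main result is that the rate at which a truthful mechanism can trade losses for gains is $2^{\Theta(n)}$.
\begin{itemize}
\item If a truthful mechanism is never more than $\varepsilon$ less efficient than Balanced Division, then it is never more than $(2^n-1)\varepsilon$ more efficient. It also gives every agent at least $1-2^{n+1}\varepsilon$ times their utility under Balanced Division (Theorem \ref{main}). The case $\varepsilon=0$ gives the theorem of \cite{Ian}, extends it to randomised mechanisms, and strengthens it to a characterisation.
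\item For $n\geq30$ there is a deterministic truthful mechanism which gains at least $(n-29)/24$ in one situation and never loses more than $2^{1-n/54}$ (Theorem \ref{exp}). Utilitarian efficiency never exceeds $n$, so this gain is of the largest possible order.
\end{itemize}
The upper bound does not depend on dominant strategies. For every situation we find an independent prior, with at most two preferences per agent and with that situation in its support, under which no Bayes--Nash equilibrium of any game is more efficient than Balanced Division (Theorem \ref{bayes}).

We also show that the worst case optimality of Balanced Division among randomised truthful mechanisms, proved for two agents by Maya and Nisan \cite{MN}, fails for every $n\geq3$ (Theorem \ref{worst}).

\chapter{A Framework for Comparing Mechanisms}\label{def}

\section{Situations and Allocations}

The cake is $[0,1]$. A \emph{piece} is a finite union of intervals, and $|X|$ is the length of the piece $X$. We ignore finite sets of points. A \emph{situation} is a tuple $P=(P_1,\dots,P_n)$ of pieces of positive length, where $n\geq2$ and $P_i$ is the cake that agent $i$ \emph{values}. We write $(S,P_{-i})$ for $P$ with $P_i$ replaced by $S$.

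An \emph{allocation} is a tuple $A=(A_1,\dots,A_n)$ of disjoint pieces, called \emph{portions}. They need not cover the cake. Agent $i$ has utility $|A_i\cap P_i|/|P_i|$. The sum of the utilities is the \emph{utilitarian efficiency}, and $\OPT(P)$ is its maximum over all allocations.

\section{Mechanisms}

A \emph{mechanism} $M$ maps each reported situation to an allocation, or to a lottery over allocations. With $M_i(P)$ denoting the portion of agent $i$, put
\[
x_i^M(P)=\Ex\,|M_i(P)\cap P_i|,\qquad u_i^M(P)=\frac{x_i^M(P)}{|P_i|},\qquad \UE_M(P)=\sum_{i=1}^n u_i^M(P).
\]
Two mechanisms are \emph{utilitarian equivalent} if they have the same $u_i(P)$ for all $i$ and $P$. The \emph{worst case ratio} of $M$ is $\sup_P\OPT(P)/\UE_M(P)$.

\subsection{Behavioural Assumptions}

We call $M$ \emph{truthful} if $\Ex\,|M_i(S,P_{-i})\cap P_i|\leq x_i^M(P)$ for all $P$, $i$ and $S$. By the revelation principle this covers any game played in dominant strategies.

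We also use a weaker assumption. Let a situation $Q$ be drawn from a commonly known prior of finite support, independently across agents. The agents learn their own preferences and play a game whose outcome is a lottery over allocations. The game may be designed for the prior, but the strategies open to an agent do not depend on that agent's preferences. A Bayes--Nash equilibrium then associates a lottery $M(Q)$ with each $Q$ in the support, and we use the notation above for it.

\begin{claim}\label{mono}
Let $S\subseteq T$ be two possible preferences of agent $i$. If $M$ is truthful, then $x_i^M(S,P_{-i})\leq x_i^M(T,P_{-i})$ for all $P_{-i}$. If $M$ is the outcome of a Bayes--Nash equilibrium under an independent prior, then
\[
\Ex[x_i^M(Q)\mid Q_i=S]\leq\Ex[x_i^M(Q)\mid Q_i=T].
\]
\end{claim}
\begin{proof}
An agent who values $T$ can act as one who values $S$. The behaviour of the others has the same distribution in both cases, and any cake obtained in $S$ also lies in $T$.
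\end{proof}

\chapter{Literature Review}\label{lit}

\section{Balanced Division}

\begin{mechanism}[Balanced Division, \cite{CLPP}]\label{BD}
Among the nonempty groups of remaining agents, choose one which minimises the length of the remaining cake valued by some member, divided by the number of members. Divide that cake among the group in equal lengths, each member receiving only cake they value. Remove the group and its cake, and repeat.
\end{mechanism}

We denote this mechanism by $B$. It is shown in \cite{CLPP} that the required divisions exist, and that $B$ is truthful, envy free and Pareto efficient. Aziz and Ye \cite{AY} identify it with the market equilibrium rule. Ianovski describes it through the equilibria of a game, whose equilibrium conditions we take as a definition.

\begin{definition}
An allocation $A$ is \emph{balanced} for $P$ if $A_i\subseteq P_i$ for all $i$, $\bigcup_iA_i=\bigcup_iP_i$, and $|A_j\cap P_i|>0$ implies $|A_j|\leq|A_i|$.
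\end{definition}

\begin{proposition}[\cite{Ian}]
The allocation $B(P)$ is balanced for $P$.
\end{proposition}

Indeed, no cake valued by a group survives its round. The lengths do not decrease from one round to the next, since otherwise the union of the two groups would have been a better choice in the earlier round.

\section{Dominance and Uniqueness}

The closest result to ours is the theorem of \cite{Ian} quoted in the introduction. It gives no bound on the loss and does not treat lotteries. The idea of letting an agent imitate a fussier one, as in Claim \ref{mono}, is used there and in \cite{MN}. We do not rely on the proof in \cite{Ian}, which does not track how the rival may reallocate the other agents' cake when one agent's preferences change.

Maya and Nisan \cite{MN} characterise the deterministic, truthful, non-wasteful mechanisms for two agents in a one dimensional version of the model. It is conjectured in \cite{Ian} that envy freeness and non-wastefulness single out $B$. They do not: the two agent mechanism of Bei, Huzhang and Suksompong \cite{BHS} is truthful, envy free and Pareto efficient, but gives lengths $3/4$ and $1/4$ in the situation $([0,1],[0,1/2])$. For indivisible goods, Brandl, Suksompong and Teh \cite{BST} characterise the analogous rule using further axioms. Our characterisation uses only truthfulness and utilitarian efficiency.

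\section{The Price of Truthfulness}

\begin{proposition}[\cite{MN}]
For two agents, $B$ has worst case ratio $8-4\sqrt3$. No truthful mechanism, deterministic or randomised, has a smaller one.
\end{proposition}

For many agents with additive utilities, a ratio of order $\sqrt n$ is forced by proportionality \cite{CKKK} and also by truthfulness \cite{HSTZ}. Bertsimas, Farias and Trichakis \cite{BFT} bound the ratio of the Nash bargaining solution by $n/(2\sqrt n-1)$ when utilities are normalised. Cao, Ding and Granot \cite{CDG} find the tight bound for each $n$. These upper bounds apply to $B$.

\chapter{Efficiency of Balanced Allocations}\label{eff}

We first show that it does not matter which balanced allocation is chosen. We then bound what any other allocation can achieve, and describe the situations in which $B$ is furthest from the optimum.

\section{Lengths and Layers}

The first lemma is the truthfulness theorem of \cite{CLPP}, in a form that permits any choice among balanced allocations.

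\begin{lemma}\label{truth}
If $A$ is balanced for $P$ and $A'$ is balanced for $(P_i',P_{-i})$, then $|A_i'\cap P_i|\leq|A_i|$. In particular, all balanced allocations for $P$ have the same lengths.
\end{lemma}
\begin{proof}
Let $t=|A_i|$ and suppose $|A_i'\cap P_i|>t$. For an allocation $C$ put $f(C)=\sum_{j\neq i}\min(|C_j|,t)$.

Let $T=\{j:|A_j'|\leq t\}$, so that $i\notin T$. In $A'$ the members of $T$ hold all the cake that any of them values. Hence $\sum_T|A_j|\leq\sum_T|A_j'|$. Every other term of $f(A')$ equals $t$, so $f(A)\leq f(A')$.

Let $S=\{j\neq i:|A_j|\leq t\}$. In $A$ the members of $S\cup\{i\}$ hold all the cake that any of them values under $P$. Hence $\sum_S|A_j'|+|A_i'\cap P_i|\leq\sum_S|A_j|+t$, and so $\sum_S|A_j'|<\sum_S|A_j|$. Every other term of $f(A)$ equals $t$, so $f(A')<f(A)$, a contradiction.
\end{proof}

Fix a balanced allocation $A$ for $P$ and write $a_i=|A_i|$. These lengths are positive, as $P_i$ is covered by portions no longer than $A_i$. Let their distinct values be $t_1<\dots<t_r$. Agent $i$ is in \emph{layer} $l(i)$ if $a_i=t_{l(i)}$. Let $U_l$ be the union of the portions in layers $1,\dots,l$.

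Call a situation $Q$ \emph{compatible} with $A$ if
\[
A_i\subseteq Q_i\subseteq U_{l(i)}\qquad\text{for all }i.
\]
It follows from the definition of balance that $P$ is compatible with $A$, and that $A$ is balanced for every compatible $Q$. Thus $x_i^B(Q)=a_i$ for all such $Q$.

\begin{lemma}\label{abel}
Let $Q$ be compatible with $A$. Consider a lottery which gives each agent $i$ an expected length $a_i+d_i$ of $Q_i$, and put $s_l=-\sum_{l(i)\leq l}d_i$. Then $s_l\geq0$ for all $l$, and whenever $\omega_1\geq\dots\geq\omega_r\geq\omega_{r+1}=0$,
\[
\sum_{i=1}^n\omega_{l(i)}d_i=-\sum_{l=1}^r(\omega_l-\omega_{l+1})s_l\leq0.
\]
\end{lemma}
\begin{proof}
The agents of the first $l$ layers value only cake in $U_l$, and in $A$ they hold all of it. So $s_l\geq0$. The identity is summation by parts.
\end{proof}

\section{The Worst Situations}

For $n\geq3$ define
\[
\rho_n=\max_{1\leq k\leq n}\frac{nk}{k^2-k+n}=\max_{1\leq k\leq n}\frac{n}{k-1+n/k},
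\]
and let $K$ be the set of maximising integers. Comparing neighbouring values shows that $k(k-1)\leq n\leq k(k+1)$ for $k\in K$. Hence $2\leq k<n$, and $n-k\geq2$ unless $n=3$. The set $K$ has one element, except that $K=\{k,k+1\}$ when $n=k(k+1)$.

The program in the next proof is essentially that of \cite{BFT}, and its value is determined in \cite{CDG}. We give a proof because we shall need all the cases of equality.

\begin{lemma}\label{extreme}
For $n\geq3$ the worst case ratio of $B$ is $\rho_n$. Moreover, take any sequence of situations along which $\OPT/\UE_B\to\rho_n$. After passing to a subsequence and renaming the agents, there is a $k\in K$ such that:
\begin{enumerate}
\item $\UE_B(P)\to k-(k-1)(n-k)/n$;
\item $|P_i|/|P_n|$ tends to $1/k$ for $i\leq k$, and to $1$ for $i>k$;
\item $|P_i\cap P_j|/|P_n|\to0$ for $i<j\leq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_i$ be the utilities under $B$, and $v_i$ those in an optimal allocation. We have $|P_i|\leq|U_{l(i)}|\leq na_i$. Together with Lemma \ref{abel} for $\omega_l=1/t_l$, this places $(u,v)$ in the compact set
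\[
C=\Big\{(u,v):\ \tfrac1n\leq u_i\leq1,\ \ 0\leq v_i\leq1,\ \ \sum_iv_i/u_i\leq n\Big\}.
\]
Let $\rho$ be the maximum of $\sum v_i/\sum u_i$ on $C$. Call $(u,v)$ a \emph{$k$-point} if $k$ of the pairs $(u_i,v_i)$ are $(k/n,1)$ and the rest are $(1/n,0)$. Its ratio is $nk/(k^2-k+n)$. It arises when $k$ agents value disjoint intervals of length $1/k$ and the others value everything. So $\rho\geq\rho_n\geq 2n/(n+2)\geq6/5$. We show that every maximiser is a $k$-point.

Put $y_i=v_i/u_i$. Then $v_i-\rho u_i\leq\varphi(y_i)$, where
\[
\varphi(y)=\begin{cases}(y-\rho)/n&y\leq\rho,\\ 1-\rho/y&y\geq\rho.\end{cases}
\]
Equality holds for $u_i=1/n$ in the first case and $u_i=1/y_i$ in the second, and for $y_i\neq\rho$ it holds only then. So the maximum of $\sum\varphi(y_i)$ subject to $y_i\geq0$ and $\sum y_i\leq n$ is zero, and each maximiser in $C$ attains it.

Fix such a maximiser. As $\varphi$ is strictly increasing, $\sum y_i=n$. Some $y_i$ exceeds $\rho$, for otherwise all would equal $\rho>1$. By strict concavity on $[\rho,\infty)$, the coordinates in that range have a common value $y>\rho$. Let there be $k$ of them, so that $1\leq k<n$.

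Suppose another coordinate is positive. The two slopes must then agree, so $\rho/y^2=1/n$. Put $s=y/n$. Then $\rho=ns^2$ and $ks<1$, and $\sum\varphi(y_i)=0$ becomes
\[
\rho=1+k(1-s)^2.
\]
Comparison with a $(k+1)$-point gives $\rho\geq n/(k+n/(k+1))$, that is, $1\leq ks^2+\rho/(k+1)$. Substituting for $\rho$ yields $s\geq2/(k+2)$. Since $ks<1$, we get $k=1$ and $2/3\leq s<1$. But then $\rho\leq10/9$, a contradiction. So the other coordinates vanish, the maximiser is a $k$-point, $\rho=\rho_n$ and $k\in K$.

Now take a sequence as in the statement. By compactness we may assume that $(u,v)$ converges to a $k$-point with $k\in K$, whose first $k$ pairs are $(k/n,1)$. This gives 1. Next,
\[
\sum_{j:\,a_j\leq a_n}\frac{a_j}{a_n}=\frac{|U_{l(n)}|}{a_n}\geq\frac1{u_n}\to n.
\]
Hence $a_j/a_n\to1$ for every $j$, and 2 follows from $|P_j|=a_j/u_j$. Finally, optimal portions are disjoint, so $|P_i\cap P_j|\leq(1-v_i)|P_i|+(1-v_j)|P_j|$. This gives 3.
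\end{proof}

\chapter{Strategic Rivals}\label{str}

For a rival $M$ we write $\Delta_M(P)=\UE_M(P)-\UE_B(P)$. We begin by finding, for each situation, a small family of situations in which any gain must be paid for.

\section{Mirror Preferences}

Fix $P$ and a balanced allocation $A$, with layers as in Section \ref{eff}. In a compatible situation $Q$, a unit of valued cake is worth $1/|Q_i|$ to agent $i$. For an agent in layer $l$ this lies between $1/|U_l|$ and $1/t_l$. The midpoints
\begin{equation}\label{omega}
\omega_l=\frac12\Big(\frac1{t_l}+\frac1{|U_l|}\Big)
\end{equation}
decrease with $l$, so they can be used in Lemma \ref{abel}, with $\omega_{r+1}=0$. We reflect each agent in their midpoint.

\begin{definition}
A \emph{mirror} of $P_i$ is a piece $P_i'$ with $A_i\subseteq P_i'\subseteq U_{l(i)}$, which either contains $P_i$ or is contained in it, and satisfies
\[
\frac1{|P_i|}+\frac1{|P_i'|}=2\omega_{l(i)}.
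\]
In a \emph{mirror prior} of $P$, each agent independently values $P_i$ or $P_i'$ according to a fair coin.
\end{definition}

The prescribed length lies between $a_i$ and $|U_{l(i)}|$. A mirror can therefore be found by shrinking $P_i$ towards $A_i$ or enlarging it towards $U_{l(i)}$.

\begin{theorem}\label{bayes}
Let $P$ be any piecewise uniform situation, and let $Q$ be drawn from a mirror prior of $P$. If $M$ is the outcome of a Bayes--Nash equilibrium of any game, and in particular if $M$ is a truthful mechanism, then
\[
\Ex\,\UE_M(Q)\leq\Ex\,\UE_B(Q).
\]
\end{theorem}
\begin{proof}
Every $Q$ in the support is compatible with $A$. With $d_i(Q)=x_i^M(Q)-a_i$ we thus have
\begin{equation}\label{split}
\Delta_M(Q)=\sum_i\omega_{l(i)}d_i(Q)+\sum_i\Big(\frac1{|Q_i|}-\omega_{l(i)}\Big)d_i(Q).
\end{equation}
The first sum is at most zero by Lemma \ref{abel}.

For the second, let $S\subseteq T$ be the two preferences of agent $i$. For some $\lambda\geq0$ we have $1/|S|=\omega_{l(i)}+\lambda$ and $1/|T|=\omega_{l(i)}-\lambda$. By Claim \ref{mono},
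\begin{equation}\label{cov}
\Ex\Big[\Big(\frac1{|Q_i|}-\omega_{l(i)}\Big)d_i(Q)\Big]
=\frac\lambda2\Big(\Ex[d_i\mid Q_i=S]-\Ex[d_i\mid Q_i=T]\Big)\leq0.
\end{equation}
Taking expectations in \eqref{split} completes the proof.
\end{proof}

Inequality \eqref{cov} reflects a principle familiar from ironing in auction theory, as used by Hartline and Roughgarden \cite{HR}. When the designer would like to favour one type and incentives favour the other, it is best to treat the two alike. The mirrors make this hold for all agents at once.

\begin{example}
Let $P=([0,3/4],[0,1])$ and $A=([0,1/2],[1/2,1])$. There is one layer, with $\omega_1=3/2$. We may take $P_1'=[0,3/5]$ and $P_2'=[1/2,1]$. The values of $\UE_B$ are:
\begin{center}
\begin{tabular}{l|ll}
&$P_2$&$P_2'$\\\hline
$P_1$&$7/6$&$5/3$\\
$P_1'$&$4/3$&$11/6$
\end{tabular}
\end{center}
No truthful mechanism has a larger total over these four situations. One that attains the optimum of $5/4$ at $P$ gains $1/12$ there, so it loses at least $1/36$ in one of the other three.
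\end{example}

\section{A Characterisation}

We can now bound the gains of a rival by its losses. Holding one agent fixed in the same argument also bounds individual utilities.

\begin{theorem}\label{main}
Let $M$ be a truthful, possibly randomised, mechanism for $n$ agents with piecewise uniform preferences. Suppose $\varepsilon\geq0$ and $\UE_M\geq\UE_B-\varepsilon$ in every situation. Then in every situation $P$:
\begin{enumerate}
\item $\UE_M(P)\leq\UE_B(P)+(2^n-1)\varepsilon$;
\item $u_i^M(P)\geq(1-2^{n+1}\varepsilon)\,u_i^B(P)$ for every agent $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{bayes}, the values of $\Delta_M$ at the $2^n$ outcomes of the coins sum to at most zero. One of them is $\Delta_M(P)$ and each of the others is at least $-\varepsilon$. This proves 1.

For 2, fix $i$ and let $l=l(i)$. Set $Q_i=A_i$ and draw the other preferences as in the mirror prior. Then $d_i(Q)\leq0$ always, as agent $i$ values only a length $a_i$ of cake. We claim that
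\begin{equation}\label{pin}
\sum_j\omega_{l(j)}d_j(Q)+\Big(\frac1{t_l}-\omega_l\Big)d_i(Q)\leq\frac{d_i(Q)}{4t_l}.
\end{equation}

Case one: layer $l$ contains another agent. Then $|U_l|\geq2t_l$, so $\omega_l\leq3/(4t_l)$ by \eqref{omega}. The sum is at most zero, and \eqref{pin} follows.

Case two: $i$ is alone in layer $l$. With $s_0=0$, we have $s_l=s_{l-1}-d_i\geq-d_i$. By Lemma \ref{abel} the sum is at most $(\omega_l-\omega_{l+1})d_i$. So the left side of \eqref{pin} is at most $(1/t_l-\omega_{l+1})d_i$. Either $\omega_{l+1}=0$, or $t_{l+1}>t_l$ and $|U_{l+1}|\geq2t_l$. In both events $\omega_{l+1}\leq3/(4t_l)$, and \eqref{pin} follows again.

Take expectations in \eqref{split}, using \eqref{pin}, and \eqref{cov} for the agents other than $i$. This gives
\begin{equation}\label{pinned}
\Ex\,\Delta_M(Q)\leq\frac{\Ex\,d_i(Q)}{4a_i}\leq\frac{d_i(A_i,P_{-i})}{2^{n+1}a_i}\leq0,
\end{equation}
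which holds for every truthful $M$. Under our hypothesis the left side is at least $-\varepsilon$. By Claim \ref{mono},
\[
x_i^M(P)\geq x_i^M(A_i,P_{-i})\geq(1-2^{n+1}\varepsilon)a_i.\qedhere
\]
\end{proof}

\begin{corollary}\label{unique}
With piecewise uniform preferences, a truthful mechanism, randomised or not, is either utilitarian equivalent to Balanced Division or has strictly lower utilitarian efficiency in some situation.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $\varepsilon=0$. No agent has less utility than under $B$, and the total is no larger.
\end{proof}

\section{A Large Gain for a Small Loss}

One might suspect that the factor $2^n$ is an artefact of the proof. We now show that an exponential factor is needed. Our mechanism taxes some agents to subsidise others near a target situation. Truthfulness forces it to keep taxing an agent who moves away from the target. That loss is covered by a subsidy of half the size, and so on, until the amounts are exponentially small. As in \cite{CGG}, some valued cake is discarded for the sake of incentives.

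Let $n\geq30$ and $k=\lfloor n/6\rfloor$, so that $6k\leq n\leq7k$. Agents $1,\dots,k$ are \emph{favoured}. In the target $P^*$, favoured agent $j$ values $[\frac{j-1}k,\frac jk]$ and every other agent values $[0,1]$.

Given reports $P$, let $h$ be the number of agents $j$ with $P_j\neq P_j^*$, and let $h_i$ be the number of these other than $i$. Put
\[
b(h)=\frac{2^{-h}}{4k},\qquad L_i=x_i^B([0,1],P_{-i}).
\]
An agent who values everything receives a longest portion, so $L_i\geq1/n$. Also $x_i^B(P)\leq L_i$ by Claim \ref{mono}. The \emph{cap} of agent $i$ is
\[
c_i=\begin{cases}
L_i+b(h_i)&\text{if $i$ is favoured and }h_i<k,\\
L_i&\text{if $i$ is favoured and }h_i\geq k,\\
L_i-b(h_i)/2&\text{if $i$ is not favoured.}
\end{cases}
\]
It is positive and does not depend on $P_i$.

\begin{mechanism}[Subsidy]\label{sub}
Let $W$ be the set of unfavoured agents who report $[0,1]$. Take a balanced allocation $Z$ for the agents outside $W$, and let $z_i=|Z_i|$.

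If $W$ is empty, put $A=Z$. Otherwise let $L$ solve
\[
\sum_{i\notin W}\min(z_i,L)+L\cdot\#W=1,
\]
and for $i\notin W$ choose $A_i\subseteq Z_i$ of length $\min(z_i,L)$.

Give each favoured agent $j$ a piece of length $\min(z_j,c_j)$ which contains $A_j$ and lies in $Z_j$. Let $Y$ be the cake so given in excess of the pieces $A_j$.

If $W$ is nonempty, divide the complement of $\bigcup_{i\notin W}A_i$ into pieces $A_i$, $i\in W$, each of length $L$ and each containing the same length of $Y$.

Give each unfavoured agent $i$ a piece of $A_i\setminus Y$ of length $\min(|A_i|,c_i)$.
\end{mechanism}

All choices are made by some fixed rule, so the mechanism is deterministic.

\begin{proposition}
The allocation $A$ is balanced for $P$, and Subsidy is well defined and truthful.
\end{proposition}
\begin{proof}
If $W$ is empty, then $A=Z$ is balanced, $z_j\leq L_j\leq c_j$ for favoured $j$, and $Y$ is empty. So all the required pieces exist.

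Suppose $W$ is nonempty. The left side of the equation for $L$ is continuous and strictly increasing from zero to infinity, so $L$ exists and is unique. However the complement is divided into pieces of length $L$, the allocation $A$ covers the cake and $L$ is its greatest length. If $|A_i|<L$, then $P_i$ is covered by pieces $Z_j$ with $z_j\leq z_i<L$, and for these $A_j=Z_j$. So $A$ is balanced.

It follows that $|A_j|\leq L_j\leq c_j$ for favoured $j$, so their pieces exist. Furthermore,
\begin{equation}\label{top}
|A_i|=L\quad\text{implies}\quad L_i=L,
\end{equation}
because $A$ stays balanced when such an agent's report is replaced by $[0,1]$.

A favoured agent $j$ contributes to $Y$ only if $z_j>L$. By \eqref{top} this also requires $h_j<k$, and the contribution is at most $b(h_j)\leq2b(h)$. So if $|Y|>0$, then $h\leq k$ and $\#W\geq n-2k\geq4k$, whence $|Y|/\#W\leq b(h)/2$. An agent $i\in W$ has $c_i=L-b(h)/2$, so $A_i\setminus Y$ is long enough. For the other unfavoured agents $A_i$ is disjoint from $Y$.

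For truthfulness, a favoured agent $j$ cannot change $W$ or $c_j$. Whatever they report, their portion has length at most $c_j$ and lies within their portion in a balanced allocation for the agents outside $W$. By Lemma \ref{truth} they value at most $\min(z_j,c_j)$ of it, which is what sincerity gives. The same argument with $A$ in place of $Z$ applies to an unfavoured agent.
\end{proof}

\begin{theorem}\label{exp}
For $n\geq30$ agents with piecewise uniform preferences, Subsidy is a deterministic truthful mechanism $M$ with
\[
\Delta_M(P^*)\geq\frac{n-29}{24}\qquad\text{and}\qquad\Delta_M(P)\geq-2^{1-n/54}\quad\text{for all }P.
\]
\end{theorem}
\begin{proof}
We compare the outcome with $A$, which has the same utilities as $B(P)$.

No favoured agent loses. An agent in $W$ loses $b(h)/2$. There are at most $h$ other unfavoured agents, and each has $h_i=h-1$ and $c_i=L_i-b(h)$. As $|A_i|\leq L_i$, such an agent keeps at least the fraction $c_i/L_i\geq1-nb(h)$ of $A_i$, and so loses at most $nb(h)$ in utility. The total loss is thus at most $7k(h+\frac12)b(h)$.

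We claim that the favoured agents gain at least $(k-2h)k\,b(h)$ in total. This is trivial for $h\geq k$, so let $h<k$. Then $L\leq1/\#W\leq1/(4k)$.

Let $T=\{i\notin W:z_i<1/(2k)\}$, and let $p$ members of $T$ report as in the target. These $p$ agents are favoured and value disjoint intervals of length $1/k$. In $Z$ the members of $T$ hold all the cake they value, so $p/k\leq(p+h)/(2k)$, that is, $p\leq h$. Hence at least $k-2h$ favoured agents $j$ have $P_j=P_j^*$ and $z_j\geq1/(2k)$. For these, \eqref{top} gives $c_j=L+b(h)\leq z_j$. Each gains length $b(h)$, and so utility $k\,b(h)$, as claimed.

Combining the two estimates,
\[
\Delta_M(P)\geq2^{-h-2}(k-4-9h).
\]
Since $k-4\geq(n-29)/6$, the case $h=0$ gives the first assertion. The bound is negative only if $y=h-(k-4)/9$ is positive. As $y2^{-y}<0.54$, its absolute value is then
\[
\tfrac94\,y2^{-y}\,2^{-(k-4)/9}\leq\tfrac94\cdot0.54\cdot2^{29/54}\cdot2^{-n/54}<2^{1-n/54}.\qedhere
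\]
\end{proof}

\begin{corollary}
For $n\geq30$, the least factor that can replace $2^n-1$ in Theorem \ref{main} is at least $(n-29)2^{n/54}/48$. It is therefore $2^{\Theta(n)}$, both for deterministic and for randomised mechanisms.
\end{corollary}

\section{Improving the Worst Case}

Subsidy gains near a single situation. To improve the worst case ratio we must gain in all the situations of Lemma \ref{extreme} at once. We do this by offering better terms to an agent who sees $k-1$ rivals with short preferences.

Let $n\geq3$. For $\gamma<1/n$ and $k\in K$, put $\beta_k=1-(n-k)\gamma$, so that $\beta_k\geq k/n\geq k\gamma$. Fix a positive $\gamma<1/n$ such that for all $k\in K$,
\begin{equation}\label{gamma}
\gamma+\frac1k\Big(\frac1{n-k+1}-\gamma\Big)>\frac{\beta_k}k,\qquad\text{and}\qquad\gamma>\frac{\beta_2}4\ \text{ if }n=3.
\end{equation}
This is possible because these inequalities hold at $\gamma=1/n$.

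Next fix $\delta>0$, sufficiently small in terms of $n$ and $\gamma$. We write $a\approx b$ for $a/b=1+O(\delta)$, with the constant depending only on $n$.

Let $p_i=|P_i|$ and $m_i=\max_{j\neq i}p_j$. For $k\in K$, agent $i$ holds a \emph{$k$-licence} if $k-1$ of the other agents, called the \emph{short rivals} of $i$, have $|p_j/m_i-1/k|\leq\delta$, and the remaining $n-k$ have $p_j/m_i\geq1-\delta$.

All licences in a situation have the same $k$. To see this, suppose $n=k(k+1)\geq6$, agent $i$ holds a $k$-licence and agent $j$ holds a $(k+1)$-licence. Agent $j$ has at least two short rivals and at least two other rivals. So two agents other than $i$ have lengths in a ratio $\approx k+1$. The licence of $i$ permits only ratios $\approx1$ and $\approx k$.

\begin{mechanism}[Licence]\label{lic}
Assign each agent a \emph{ceiling} $g_i:[0,1]\to[0,1]$ and a \emph{quota} $q_i$. An unlicensed agent has $g_i=\gamma$ and $q_i=\infty$. An agent with a $k$-licence has $g_i=\gamma$ on the cake valued by some short rival, $g_i=\beta_k$ elsewhere, and $q_i=\beta_km_i/k$.

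Choose step functions $f_i$, vanishing outside $P_i$, such that
\[
0\leq f_i\leq g_i,\qquad\sum_if_i\leq1,\qquad\int f_i=\min\Big(q_i,\int_{P_i}g_i\Big).
\]
Cut the cake into intervals on which every $f_i$ is constant, and give each interval to agent $i$ with probability $f_i$.
\end{mechanism}

\begin{proposition}\label{licok}
Licence is well defined and truthful.
\end{proposition}
\begin{proof}
Neither $g_i$ nor $q_i$ depends on the report of $i$. So no report yields an expected valued length above $\min(q_i,\int_{P_i}g_i)$, and sincerity attains it.

It remains to find the $f_i$. Their integrals need only be at least the required values, since we can then scale down. If no one is licensed, take $f_i=\gamma$ on $P_i$. Otherwise let the licences be $k$-licences, and rename the agents so that $p_1\leq\dots\leq p_n$. The short rivals of a licensed agent $i$ are $\{1,\dots,k\}\setminus\{i\}$ if $i\leq k$, and $\{1,\dots,k-1\}$ if $i\geq k$.

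Case one: no agent above $k$ is licensed. Take $f_i=g_i$ on $P_i$. At any point the agents above $k$ use at most $(n-k)\gamma=1-\beta_k$. The first $k$ agents use at most $\beta_k$ if only one of them values the point, and at most $k\gamma\leq\beta_k$ otherwise.

Case two: some agent above $k$ is licensed, and none below $k$ is. Let $F$ be the cake valued by none of $1,\dots,k-1$. For licensed $j$, take $f_j=1/(n-k+1)$ on $P_j\cap F$ and $f_j=\gamma$ on $P_j\setminus F$. For unlicensed $j$, take $f_j=\gamma$ on $P_j$. These functions sum to at most one, since at most $n-k+1$ agents value any point of $F$. They respect the ceilings, since $1/(n-k+1)\leq k/n\leq\beta_k$.

The licence above $k$ gives $p_k\approx kp_{k-1}$. So every licensed $j$ has $p_j\geq p_k\approx m_j$, and hence $|P_j\cap F|\geq(1/k-O(\delta))m_j$. By \eqref{gamma},
\[
\int f_j\geq\Big(\gamma+\frac1k\Big(\frac1{n-k+1}-\gamma\Big)-O(\delta)\Big)m_j\geq q_j.
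\]

Case three: agents $i>k$ and $j<k$ are both licensed. The licence of $j$ gives $p_k\approx p_{k+1}/k$, and that of $i$ gives $p_k\approx m_i$. If $n-k\geq2$ then $m_i\geq p_{k+1}$, which is impossible. So $n=3$, $k=2$, $p_1\approx p_2/2$ and $p_2\approx p_3/2$. Now $q_3\approx\beta_2p_3/4$, so $q_3<\gamma p_3$ by \eqref{gamma}. We may take $f_3=\gamma$ on $P_3$ and treat agents 1 and 2 as in case one.
\end{proof}

\begin{theorem}\label{worst}
For every $n\geq3$ there is a randomised mechanism for piecewise uniform preferences, truthful in expectation, whose worst case ratio is strictly smaller than the ratio $\rho_n$ of Balanced Division.
\end{theorem}
\begin{proof}
Write $M$ for Licence, and consider a subsequence as in Lemma \ref{extreme}. Eventually agents $1,\dots,k$ hold $k$-licences. Eventually no other agent is licensed, since that would put us in case three above, where the two shortest preferences have lengths in a ratio $\approx2$.

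For $i\leq k$, parts 2 and 3 of the lemma show that $q_i/p_i$ and $\int_{P_i}g_i/p_i$ both tend to $\beta_k$. The other agents have utility $\gamma$. Hence
\[
\UE_M\to k\beta_k+(n-k)\gamma=k-(k-1)(n-k)\gamma.
\]
By part 1, $\Delta_M\to(k-1)(n-k)(1/n-\gamma)>0$.

It follows that for some $\eta\in(0,1)$, every situation with $\OPT/\UE_B>\rho_n-\eta$ has $\Delta_M\geq\eta$. Otherwise, counterexamples with $\eta\to0$ would form a sequence with no subsequence of the above kind.

Now run $M$ with a fixed probability $\theta$, and $B$ otherwise. This mechanism is truthful. In the situations just described its efficiency is at least
\[
\UE_B+\theta\eta\geq\Big(\frac1{\rho_n}+\frac{\theta\eta}n\Big)\OPT.
\]
In all others it is at least $(1-\theta)\OPT/(\rho_n-\eta)$. For $0<\theta<\eta/\rho_n$, both coefficients of $\OPT$ exceed $1/\rho_n$.
\end{proof}

We have not estimated the size of this improvement, but it is necessarily small. The following argument extends the two agent argument of \cite{MN}, using situations of the kind found in \cite{CKKK,HSTZ}.

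\begin{claim}
For $n\geq3$, every truthful mechanism has worst case ratio at least $\rho_n-1/(2\sqrt n)$.
\end{claim}
\begin{proof}
Renaming the agents at random preserves truthfulness and does not worsen the ratio. So assume that agents with equal reports receive equal expected valued lengths.

Fix $k\in K$. In $Q$, let the first $k$ agents value disjoint intervals of length $1/k$ and let the others value everything. For $j\leq k$ put $Q^j=([0,1],Q_{-j})$. Let $\sigma$ and $\sigma_j$ be the total expected valued length of the agents with short preferences in $Q$ and $Q^j$ respectively. By Claim \ref{mono}, $x_j^M(Q)\leq x_j^M(Q^j)\leq(1-\sigma_j)/(n-k+1)$. Summing gives $(n-k+1)\sigma+\sum_j\sigma_j\leq k$.

We have $\UE_M(Q)\leq1+(k-1)\sigma$, and likewise for $Q^j$. With $D=k^2-k+n$, therefore,
\[
(n-k+1)\UE_M(Q)+\sum_j\UE_M(Q^j)\leq D+1.
\]
The same combination of optima is $nk+1=\rho_nD+1$. So the ratio is at least $\rho_n-(\rho_n-1)/(D+1)$. Finally $D\geq n$, and $\rho_n\leq n/(2\sqrt n-1)\leq\sqrt n/2+1$.
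\end{proof}

\chapter{Conclusion}\label{con}

With piecewise uniform preferences, a truthful mechanism that always matches the utilitarian efficiency of Balanced Division must give every agent the same utility. The margin by which Balanced Division escapes domination is nonetheless exponentially small, and with three or more agents randomisation improves its worst case.

We have not determined the base of the exponential, which our bounds place between $2^{1/54}$ and $2$. Both of our rivals discard valued cake, and we do not know whether a Pareto efficient mechanism can trade losses for gains at an exponential rate. Nor do we know whether a deterministic truthful mechanism can have a worst case ratio below $\rho_n$.

Piecewise constant preferences would call for a different benchmark. There, no deterministic truthful mechanism is proportional, even for two agents \cite{BuST}.

\appendix
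\chapter{Table of Mechanisms}\label{table}

\begin{center}
\begin{tabular}{l|l|l|l}
Mechanism&Type&Introduced in&Results\\\hline
Balanced Division&Deterministic, truthful&\cite{CLPP}&Theorems \ref{bayes}, \ref{main}\\
Subsidy&Deterministic, truthful&This work&Theorem \ref{exp}\\
Licence&Truthful in expectation&This work&Theorem \ref{worst}
\end{tabular}
\end{center}

\end{document}
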